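# Nadir Normalization without the Nadir Objective Vector: Optimal Rounds and Subproblems

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective algorithms normalize the objectives by the nadir objective vector, which they estimate by searching in the normalized space. This paper determines the cost of breaking this circle when the number $m$ of objectives is fixed and scalarized subproblems are solved exactly.

On every problem with a compact feasible objective region, $\lfloor m/2\rfloor+1$ rounds of subproblems approximate the Pareto front within $\varepsilon$ in the true, unknown normalization. They use $O(\varepsilon^{-(m-1)})$ subproblems, an order that is necessary even when the nadir is given. If the critical points have bounded normalized trade-offs, $\lceil m/2\rceil$ rounds estimate the nadir itself. For sufficiently small $\varepsilon$ and a sufficiently large trade-off bound, both round counts are optimal among all scalarization methods with a scale-independent budget.

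More precisely, suppose that the objective ranges are known up to a factor $2^b$. For such fixed parameters, the optimal number of subproblems in $t$ rounds is $\Theta(b^{\lfloor m/t\rfloor-1})$ for the front ($t\le m$) and $\Theta(b^{\lfloor (m-1)/t\rfloor-1})$ for the nadir ($t<m$). The lower bounds hold for randomized algorithms on linear programs. We also treat inexact solvers and bounded populations.

## 1 Introduction

Consider the multi-objective optimization problem (MOP)
$$\min\ \mathbf f(\mathbf x)=(f_1(\mathbf x),\dots,f_m(\mathbf x)),\qquad \mathbf x\in\Omega ,$$
where $m\ge2$ and $Y=\mathbf f(\Omega)$ is nonempty and compact. Vector inequalities are componentwise, and $[m]=\{1,\dots,m\}$. Asymptotic constants may depend on $m$.

**Definition 1.** The **Pareto front** $PF$ is the set of minimal elements of $Y$. The **ideal** and **nadir objective vectors** have entries $z_i^{ide}=\min_{PF}y_i$ and $z_i^{nad}=\sup_{PF}y_i$. The **range vector** is $\mathbf R=\mathbf z^{nad}-\mathbf z^{ide}$.

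By compactness, every vector of $Y$ lies above a vector of $PF$.

**Definition 2.** A finite set $P\subseteq Y$ is an **$\varepsilon$-cover** if every $\mathbf y\in Y$ has some $\mathbf p\in P$ with $\mathbf p\le\mathbf y+\varepsilon\mathbf R$.

This is the additive $\varepsilon$-indicator after normalization by the true ideal and nadir.

**Definition 3.** An MOP is **$\mu$-regular**, where $\mu\ge1$, if each objective $i$ has a critical point $\mathbf c\in PF$, with $c_i=z_i^{nad}$, such that for all $\mathbf y\in Y$ and $\delta\ge0$,
$$y_j\le c_j+\delta R_j\ \text{ for all } j\ne i\quad\Longrightarrow\quad y_i\ge c_i-\mu\delta R_i. \tag{1}$$

This holds if, after normalization, the critical points are properly Pareto-optimal [4] with constant $\mu$.

**Definition 4.** A **subproblem** is a total order on $\mathbb R^m$ in which every nonempty compact set has a first element. Its **answer** is the first element of $Y$. A **$t$-round algorithm** accesses the MOP only through $t$ batches of subproblems. Each batch may depend on the answers to earlier batches.

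Minimizing any lower semicontinuous function of the objectives, with lexicographic tie-breaking, is a subproblem. This includes weighted sums, Tchebycheff functions, penalty-based boundary intersection and $\varepsilon$-constraint problems.

**Definition 5.** For an integer $b\ge2$, an MOP is **$b$-bounded** if $\mathbf z^{ide}=\mathbf 0$ and $1\le R_j\le2^b$ for all $j$.

Normalization is a principal use of the nadir [3]. The BDNE method of Zheng and Wang [1] estimates the nadir by solving a batch of boundary subproblems, renormalizing with the new estimate, and repeating. Their theory shows that a suitable subproblem exists when the trade-offs are bounded in the coordinates currently in use. It does not say whether the loop ever reaches such coordinates. In fact, the loop can stall arbitrarily far from the nadir on a 2-regular problem with four points (Appendix A).

We ask whether some loop always succeeds, and how many renormalizations it needs. We study two tasks and attach an integer $k$ to each.

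- **COVER** ($k=m$): output an $\varepsilon$-cover.
- **NADIR** ($k=m-1$): on a $\mu$-regular MOP, output $\hat{\mathbf z}$ with $|\hat z_i-z_i^{nad}|\le\varepsilon R_i$ for all $i$.

Our contributions are as follows.

- **Normalization without the nadir.** COVER takes $\Theta(\varepsilon^{-(m-1)})$ subproblems, whether or not the nadir is known. No assumption on scales, convexity or trade-offs is needed. For $m\ge3$, no finite budget can estimate the nadir in this generality.
- **The exact value of a round.** For small fixed $\varepsilon$, large fixed $\mu$ and $t\le k$, both tasks take $\Theta(b^{\lfloor k/t\rfloor-1})$ subproblems on $b$-bounded MOPs. Hence $t$ rounds estimate the nadir with a scale-independent budget exactly when $m\le2t$. The case $t=1$ reflects the classical fact that the pay-off table works for two objectives and fails for three.
- **Bounded populations.** The NADIR exponent also governs, up to a logarithmic factor, the memory of arbitrary $t$-pass estimators. For $m\ge3$, we also determine the worst-case factor by which an unknown nadir enlarges a competitive output set.

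## 2 Related Works

**Exact Method.** Ehrgott and Tenfelde-Podehl [5] determine the nadir from the fronts of the problems with $m-1$ objectives. For discrete MOPs, Kirlik and Sayın [6] combine the pay-off table with an $(m-2)$-dimensional search, and Zheng and Wang [2] give a finitely convergent boundary decomposition. Mueller-Gritschneder et al. [7] build a front successively from the fronts of objective subsets. Algorithm 1 is an approximate form of the recursion in [5, 7]. Its new feature is that it advances several levels per round, and we prove its rate of advance optimal.

**Heuristic Method.** The pay-off table can be far from the nadir [8], although it commonly sets the grid of the $\varepsilon$-constraint method [9]. Evolutionary algorithms update their estimates from the population [1, 3]. Knowles and Corne [10] identified the unknown extent of the front as an obstacle for bounded archives.

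**Approximation Method.** The geometric grid of Papadimitriou and Yannakakis [11] (see also [12]) gives a one-round solution of COVER with $O((b/\varepsilon)^{m-1})$ subproblems on $b$-bounded MOPs. This is the upper bound at $t=1$ in our trade-off. Compton et al. [13] recently proved that convex sets have multiplicative Pareto approximations, in the maximization sense, whose size is independent of the aspect ratio. That result concerns a different error measure and requires convexity. We know of no earlier bound on the number of renormalizations that is necessary.

## 3 Methodology

We first give the algorithm and then show that it is optimal. The proofs are in Appendix B.

### 3.1 Layered Renormalization

For $i\in S\subseteq[m]$, consider the subproblem
$$\min\ y_i\quad\text{s.t.}\quad \mathbf y\in Y,\qquad y_j\le u_j\ \ (j\in S\setminus\{i\}). \tag{2}$$
Vectors that violate a constraint receive the value $+\infty$, and ties are broken lexicographically by $(y_1,\dots,y_m)$. A vector precedes every vector that it dominates. The answer is therefore Pareto-optimal, even when (2) is infeasible.

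More generally, a solver has **tolerance $\eta$** if it returns $\mathbf p\in Y$ with the following properties.

- **(S1)** If (2) is feasible with optimal value $v$, then $p_i\le v+\eta R_i$, and $p_j\le u_j+\eta R_j$ for $j\in S\setminus\{i\}$.
- **(S2)** In every case, $\mathbf p\le\mathbf z^{nad}+\eta\mathbf R$.

The exact solver has tolerance $0$. For an integer $H\ge1$, define the fixed grid
$$\Gamma=\{h/H:0\le h\le H\}\cup\{(1+1/H)^h:1\le h\le bH\}.$$

**Algorithm 1 (Layered renormalization).**

**Input:** $k\in\{m-1,m\}$, the number of rounds $t$, and the resolution $H$. Put $d=\max\{1,\lfloor k/t\rfloor\}$. If $d\ge2$, the input also includes $b$.

1. Set $P=\emptyset$. Set $z_j^{up}=-\infty$ and $G_j=\emptyset$ for all $j$.
2. For $r=1,\dots,t$:
   - Put $k_r=\min\{k,\ r(d+1)-1\}$.
   - Take every $S$ with $|S|\le k_r$, every $i\in S$, and every $T\subseteq S\setminus\{i\}$ with $|T|\le d-1$. Solve (2) for all choices of $u_j\in\Gamma$ for $j\in T$ and $u_j\in G_j$ for the other constrained indices.
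   - Add the answers to $P$. Let $\mathbf z^{lo}$ and $\mathbf z^{up}$ be the componentwise minimum and maximum of $P$.
   - Set $G_j=\{z_j^{lo}+h(z_j^{up}-z_j^{lo})/H:0\le h\le H\}$ for all $j$.

**Output:** $P$ and $\mathbf z^{up}$.

When $t>k/2$, we have $d=1$. The grid $\Gamma$ is then unused, and the algorithm needs no prior information about the MOP.

**Theorem 1.** *Let the solver have tolerance $\eta$. If $d\ge2$, assume that the MOP is $b$-bounded. Put $\delta=1/H+2\eta$. Algorithm 1 solves at most*
$$tm3^{m-1}(b+1)^{d-1}(H+1)^{k-1}$$
*subproblems. For every $\mathbf y\in Y$ and every $S\subseteq[m]$ with $|S|\le k$, some $\mathbf p\in P$ satisfies $p_j\le y_j+\delta R_j$ for all $j\in S$.*

**Corollary 1.** *Use the exact solver and $t=\lfloor k/2\rfloor+1$ rounds, and let $0<\varepsilon<1$.*

1. *COVER is solved on every MOP with $O(\varepsilon^{-(m-1)})$ subproblems.*
2. *NADIR is solved with $O((\mu/\varepsilon)^{m-2})$ subproblems.*
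3. *On every MOP, the run with $k=m-1$ and $H=\lceil1/\varepsilon\rceil$ uses $O(\varepsilon^{-(m-2)})$ subproblems and gives $\mathbf z^{up}\le\mathbf z^{nad}$. Every $\mathbf y\in Y$ with $\mathbf y\not\le\mathbf z^{up}$ has some $\mathbf p\in P$ with $\mathbf p\le\mathbf y+\varepsilon\mathbf R$.*

The idea is easiest to see for $d=1$. A vector that exceeds the current estimate in only one objective is handled by minimizing that objective, which requires no knowledge of its scale. If it exceeds the estimate in two objectives, every known solution is better in both. Those two objectives can then be dropped, and the previous round has handled the rest.

Part 3 explains why an inaccurate estimate can be safe. The vector $\mathbf z^{up}$ may be far below the nadir. Even so, any $\varepsilon$-approximation of $\{\mathbf y\in Y:\mathbf y\le\mathbf z^{up}\}$ in the *estimated* normalization, together with $P$, is an $\varepsilon$-cover in the *true* one.

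**Corollary 2.** *Suppose that the solver returns vectors of $Y$ and satisfies only (S1). After each call is followed by $m$ further calls, Theorem 1 holds with $(m+1)\eta$ in place of $\eta$. The numbers of rounds and subproblems grow by the factor $m+1$.*

Thus the method tolerates solvers that return weakly Pareto-optimal or dominance-resistant solutions.

### 3.2 Optimal Trade-Off between Rounds and Subproblems

A randomized algorithm must succeed with probability at least $2/3$ on every admissible MOP. Its budget bounds the number of subproblems in every run.

**Theorem 2.** *There is $\mu_0=\mu_0(m)$ with the following property. Fix $0<\varepsilon\le3^{-m}/(4m)$, one of the two tasks, and $1\le t\le k$. For NADIR, also fix $\mu\ge\mu_0$. As $b\to\infty$, the smallest budget of a $t$-round algorithm on $b$-bounded MOPs is*
$$\Theta\big(b^{\lfloor k/t\rfloor-1}\big),$$
*with constants depending on $m$, $\varepsilon$ and $\mu$. Algorithm 1 attains this bound deterministically. The lower bound holds for randomized algorithms, even when $Y$ is a polytope.*

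**Corollary 3.** *For $\varepsilon$ and $\mu$ as in Theorem 2, a $t$-round algorithm whose budget is independent of the MOP exists*

- *for COVER if and only if $m\le2t-1$;*
- *for NADIR if and only if $m\le2t$.*

*Moreover, COVER needs $\Omega(\varepsilon^{-(m-1)})$ subproblems in any number of rounds, even when the ideal and nadir are given.*

Table 1: The optimal exponent of $b$ for eight objectives.

| Rounds $t$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| COVER | 7 | 3 | 1 | 1 | 0 |
| NADIR | 6 | 2 | 1 | 0 | 0 |

The hard problems have $t$ blocks of $d$ objectives. Each block has one of $\Omega(b^{d-1})$ possible scalings, and the next block becomes visible only near the center of the current one. We show that any single subproblem reaches that center for at most one scaling. A small batch therefore uncovers only one block per round.

## 4 Search with Bounded Populations

A black-box optimizer produces a stream of objective vectors. Call a segment of the stream an **epoch** if it contains every Pareto-optimal vector.

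**Theorem 3.** *Let $Y$ be finite and $t=\lfloor k/2\rfloor+1$. There is an online archive of $O(H^{k-1})$ vectors that, after $t$ consecutive disjoint epochs, permanently holds the set $P$ that Algorithm 1 returns with the exact solver. It needs neither the scales nor the epoch boundaries.*

Normalization can therefore run during the search, a direction proposed in [1]. The next theorem concerns estimators that may keep any information at all about the vectors they have seen.

**Theorem 4.** *Fix $\mu\ge2$, $0<\varepsilon<1/2$ and $1\le t\le m-1$, and put $d=\lfloor(m-1)/t\rfloor$. Suppose that a finite, $b$-bounded, $\mu$-regular set $Y$ is read in $t$ passes in adversarial order. Then $O(b^{d-1}\log b)$ bits of memory between consecutive vectors suffice for NADIR. Every randomized algorithm needs $\Omega(b^{d-1})$ bits.*

Finally, we identify what knowledge of the nadir does provide. Let $e_N$ be the least error of a cover with at most $N$ points. If the nadir is known, the best $N$-subset of an $\varepsilon$-cover has error at most $e_N+2\varepsilon$.

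**Theorem 5.** *Let $0<\varepsilon<1/2$.*

1. *On every MOP, the subproblems of Corollary 1(1) suffice to output a $(2e_N+3\varepsilon)$-cover with $O(N\log^{m-1}(1/\varepsilon))$ points.*
2. *Let $m\ge3$ and fix $C\ge1$. Suppose that a randomized algorithm with any finite budget $q(\varepsilon)$ outputs a $C(e_1+\varepsilon)$-cover on every MOP. Then its worst-case output size is $\Omega(\log^{m-1}(1/\varepsilon))$ as $\varepsilon\to0$.*

## 5 Conclusion, Limitation, and Future Work

**Conclusion.** The front can be approximated in the true normalization without an accurate nadir estimate, at the same order of cost. The number of rounds needed for a scale-independent budget is $\lfloor m/2\rfloor+1$. For estimating the nadir of a regular MOP, it is $\lceil m/2\rceil$. Theorem 2 gives the cost of every smaller number of rounds.

**Limitation and Future Work.** The bounds count subproblems and do not measure the work of solving them. They are exponential in $m$, and the round lower bounds assume small $\varepsilon$ and, for NADIR, large $\mu$. For $t\le k/2$, we determine the dependence on $b$ at fixed $\varepsilon$. The optimal joint dependence on $b$ and $\varepsilon$ remains open. We report no experiments.

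## A Deficiency of a Fixed Augmentation

Let
$$Y=\{(0,1,1),\ (1,0,1),\ (1,1,0),\ (\tfrac12,\tfrac12,K)\},\qquad K>1.$$
The nadir is $(1,1,K)$. The MOP is 2-regular, with critical points $(1,0,1)$, $(0,1,1)$ and $(\frac12,\frac12,K)$. The pay-off table gives the estimate $(1,1,1)$.

Under that estimate, a boundary subproblem of [1] minimizes
$$\max_j\ w_j\Big((1-\alpha)y_j+\frac\alpha3\sum_l y_l\Big)$$
for some nonzero $\mathbf w\ge\mathbf 0$ and a fixed $\alpha\in(0,1)$. The first three points have value at most $\max_jw_j$. If $K>3/\alpha$, the fourth has a larger value. No choice of weights returns it, so the estimate never increases.

## B Proofs

### B.1 Proof of Theorem 1

There are at most $m3^{m-1}$ triples $(S,i,T)$. Since $|G_j|\le H+1$ and $|\Gamma|\le(b+1)(H+1)$, the count follows.

It suffices to prove the approximation for $\mathbf y\in PF$. We first bound the error of rounding $y_j$ up to a grid point $u_j$.

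On $\Gamma$, which is used only for $b$-bounded MOPs, we have
$$u_j-y_j\le\max\{1,y_j\}/H\le R_j/H.$$
Round 1 minimizes each objective separately. From then on, (S1) and (S2) give
$$\mathbf z^{lo}\le\mathbf z^{ide}+\eta\mathbf R,\qquad \mathbf z^{up}-\mathbf z^{lo}\le(1+\eta)\mathbf R.$$
If $y_j\le z_j^{up}$, rounding up on $G_j$ therefore costs at most $\max\{\eta,(1+\eta)/H\}R_j$. On either grid,
$$y_j\le u_j\le y_j+(1/H+\eta)R_j. \tag{3}$$

We show by induction on $r$ that the claim holds after round $r$ for all $S$ with $|S|\le k_r$. For $S=\emptyset$, any element of $P$ will do. Otherwise, let $\mathbf z^{up}$ be the estimate at the start of round $r$, and put
$$O=\{j\in S:y_j>z_j^{up}\}.$$

*Case $|O|\le d$.* Choose $i\in O$, or any $i\in S$ if $O$ is empty. Put $T=O\setminus\{i\}$. Round $y_j$ up on $\Gamma$ for $j\in T$, and on $G_j$ for the other $j\in S\setminus\{i\}$. The resulting subproblem is solved in round $r$, and $\mathbf y$ is feasible for it. By (S1) and (3), its answer satisfies the claim.

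*Case $|O|\ge d+1$.* Since $k_1\le d$, we have $r\ge2$. Moreover,
$$|S\setminus O|\le k_r-d-1\le k_{r-1}.$$
By induction, some $\mathbf p$ found before round $r$ satisfies the claim on $S\setminus O$. For $j\in O$, it satisfies $p_j\le z_j^{up}<y_j$.

Finally, $t(d+1)\ge k+1$, so $k_t=k$. ∎

### B.2 Proof of Corollary 1

Here $d=1$ and $\eta=0$. All answers are Pareto-optimal, so $\mathbf z^{up}\le\mathbf z^{nad}$.

For part 1, take $H=\lceil1/\varepsilon\rceil$ and $S=[m]$.

For part 2, take $H=\lceil\mu/\varepsilon\rceil$. Apply Theorem 1 to the critical point of objective $i$ and $S=[m]\setminus\{i\}$. By (1), the resulting $\mathbf p$ gives $z_i^{up}\ge p_i\ge z_i^{nad}-\varepsilon R_i$.

For part 3, choose $i$ with $y_i>z_i^{up}$ and apply Theorem 1 with $S=[m]\setminus\{i\}$. In the remaining coordinate, $p_i\le z_i^{up}<y_i$. ∎

### B.3 Proof of Corollary 2

Let $\mathbf p$ be a returned vector. For $i=1,\dots,m$ in turn, solve (2) with $S=[m]$, using the entries of the current vector as bounds. Replace the current vector by the result.

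Some Pareto-optimal vector lies below the current vector. Each of these subproblems is therefore feasible, and its optimal value is at most both $z_i^{nad}$ and the current $i$-th entry. By (S1), the final vector $\mathbf p'$ satisfies
$$p'_j\le\min\{p_j,z_j^{nad}\}+m\eta R_j\qquad\text{for all }j.$$
Thus $\mathbf p'$ satisfies (S1) and (S2) for the original call, with tolerance $(m+1)\eta$. ∎

### B.4 Proof of Theorem 2

The upper bound follows from Theorem 1 with the choices of $H$ in B.2. The lower bound is trivial for $\lfloor k/t\rfloor=1$. Assume that $d=\lfloor k/t\rfloor\ge2$.

**Step 1: two polytopes.** Put
$$\kappa=1+\frac1{2d},\qquad \gamma=(2d+2)^{-t}.$$
Since $2d+2\le3^d$ and $td\le m$, we have $\gamma\ge3^{-m}$.

For $\mathbf x=(\mathbf x^1,\dots,\mathbf x^t)$ with blocks $\mathbf x^r\in[0,2]^d$, write
$$\sigma_r=\sum_jx_j^r,\qquad \lambda_r=1-\sum_{l<r}\sigma_l.$$
Consider the constraints
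$$\sigma_r+x_j^r\ge\kappa\lambda_r\qquad\text{for all }j\in[d]. \tag{$C_r$}$$
For $\theta\in\{\gamma/4,\gamma\}$, let $\Pi_\theta$ be the polytope defined by $(C_1),\dots,(C_t)$ and $\lambda_{t+1}\le\theta$. We use three facts.

- **(F1)** If $(C_r)$ holds and $\lambda_{r+1}>0$, then $0<\lambda_r\le1$ and $x_j^r>\lambda_r/(2d)$ for all $j$. This follows from $0\le\sigma_r<\lambda_r$.
- **(F2)** If the first $r$ blocks satisfy $(C_1),\dots,(C_r)$ and $\lambda_{r+1}\le0$, extending them by zeros gives a point of $\Pi_\theta$. Indeed, every later $\lambda_l$ is nonpositive.
- **(F3)** Some $\mathbf x^*\in\Pi_\theta$ has $\lambda_{t+1}=\theta$. To see this, set $x_j^r=\kappa\lambda_r/(d+1)$ recursively. Then $(C_r)$ holds and $\lambda_{r+1}=\lambda_r/(2d+2)$, so $\lambda_{t+1}=\gamma$. Now increase $x_1^t$ by $\gamma-\theta$.

**Step 2: the instances.** Let $B$ be the largest integer with $(16d/\gamma)(4d)^{B-1}\le2^b$, so that $B=\Theta(b)$. Let $A$ be a largest subset of $\{0,\dots,B-1\}^d$ whose elements have equal coordinate sums. Then $|A|\ge B^{d-1}/d$. For distinct $\mathbf a,\mathbf a'\in A$, some index $j$ has $a_j>a'_j$.

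Given $\mathbf a^1,\dots,\mathbf a^t\in A$, define the scales
$$s_j^r=(8d/\gamma)(4d)^{a_j^r}.$$
Let $F(\mathbf x)\in\mathbb R^m$ consist of the $td$ entries $s_j^rx_j^r$, followed by $k-td$ copies of the first entry. For NADIR, append the entry $(4/\gamma)\max\{\lambda_{t+1},0\}$. The instance is the polytope
$$Y=\{\mathbf y\in[0,2^b]^m:\ \mathbf y\ge F(\mathbf x)\text{ for some }\mathbf x\in\Pi_\theta\}.$$
Its front is the front of $F(\Pi_\theta)$.

*The instance is $b$-bounded.* By (F2), the point with $\mathbf x^1=2\mathbf e_j$ and all other blocks zero is feasible for every $j$. Since $d\ge2$, the ideal is $\mathbf 0$.

A Pareto-optimal $F(\mathbf x)\le F(\mathbf x^*)$ has $\mathbf x\le\mathbf x^*$, and hence $\lambda_{t+1}=\theta$. By (F1), every entry of $\mathbf x$ exceeds $\gamma/(8d)$. The range of objective $(r,j)$ therefore lies in $[1,2s_j^r]\subseteq[1,2^b]$. For NADIR, the last range is $4\theta/\gamma\in\{1,4\}$.

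*The instance is regular.* The front of a polytope is closed, so critical points exist. Every Pareto-optimal vector of a polytope minimizes a weighted sum with strictly positive weights [14]. If $\mathbf w$ is such a weight vector for the $i$-th critical point in normalized coordinates, then (1) holds with $\mu=\sum_jw_j/w_i$. The normalized front depends only on $m$, $t$, $\theta$ and the task. Hence one constant $\mu_0(m)$ serves all instances.

*No output is correct for both values of $\theta$ at the same scales.* For NADIR, the last nadir value is $1$ or $4$, and $\varepsilon<1/2$. For COVER, put
$$\Lambda(\mathbf y)=1-\sum_{r,j}y_{r,j}/s_j^r.$$
Then $\Lambda\le\theta$ on $Y$. When $\theta=\gamma$, a vector $\mathbf p$ that covers $F(\mathbf x^*)$ has $\Lambda(\mathbf p)\ge\gamma-2m\varepsilon\ge\gamma/2$. This vector is infeasible when $\theta=\gamma/4$.

**Step 3: a subproblem exposes at most one scaling.** Fix $\mathbf a^1,\dots,\mathbf a^{r-1}$, and let $\mathbf a$ be a candidate for $\mathbf a^r$.

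Let $U(\mathbf a)$ be the set of $\mathbf y\in[0,2^b]^m$ for which there are blocks $\mathbf x^1,\dots,\mathbf x^r\in[0,2]^d$ satisfying $(C_1),\dots,(C_r)$ and
$$y_{l,j}\ge s_j^lx_j^l\qquad(l\le r,\ j\in[d]).$$
The copied coordinates obey the same bound as the first coordinate. Let $V(\mathbf a)$ be defined in the same way, with the additional condition $\lambda_{r+1}\le0$.

Both sets are nonempty polytopes. They do not depend on $\theta$ or on the later scales. By (F2),
$$V(\mathbf a^r)\subseteq Y\subseteq U(\mathbf a^r). \tag{4}$$

We claim that
$$U(\mathbf a)\setminus V(\mathbf a)\subseteq V(\mathbf a')\qquad\text{for all distinct }\mathbf a,\mathbf a'\in A. \tag{5}$$
Take $\mathbf y\in U(\mathbf a)\setminus V(\mathbf a)$. Its witnessing blocks have $\lambda_{r+1}>0$, so (F1) applies. Choose $j$ with $a_j>a'_j$, and replace $\mathbf x^r$ by $2\lambda_r\mathbf e_j$. The new block lies in $[0,2]^d$, satisfies $(C_r)$, and gives $\lambda_{r+1}=-\lambda_r<0$.

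Let $s$ and $s'$ be the scales of coordinate $(r,j)$ under $\mathbf a$ and $\mathbf a'$. Then $s'\le s/(4d)$, so
$$2\lambda_rs'\le s\lambda_r/(2d)<sx_j^r\le y_{r,j}.$$
The other entries of the new block are zero. This proves (5).

Say that a subproblem **exposes** $\mathbf a$ if the first element of $U(\mathbf a)$ lies outside $V(\mathbf a)$. Suppose that it exposes distinct $\mathbf a$ and $\mathbf a'$, with first elements $\mathbf y$ and $\mathbf y'$. By (5), $\mathbf y\in V(\mathbf a')\subseteq U(\mathbf a')$, whereas $\mathbf y'\notin V(\mathbf a')$. Thus $\mathbf y'$ strictly precedes $\mathbf y$. By symmetry, $\mathbf y$ strictly precedes $\mathbf y'$, which is a contradiction.

**Step 4: the probability bound.** Choose $\mathbf a^1,\dots,\mathbf a^t$ and $\theta$ independently and uniformly. Fix the random choices of an algorithm with budget $q$.

Simulate the algorithm by answering each subproblem of round $r$ with the first element of $U(\mathbf a^r)$. Stop the simulation if the algorithm is undefined or would exceed its budget. The simulated batch of round $r$, of size $q_r$, depends only on $\mathbf a^1,\dots,\mathbf a^{r-1}$. By Step 3, it exposes $\mathbf a^r$ with probability at most $\mathbb E[q_r]/|A|$. The probability of an exposure in any round is therefore at most $q/|A|$.

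If there is no exposure, (4) shows that every simulated answer is the true answer for both values of $\theta$. The output is then the same for both values, and it is wrong for at least one. The success probability is at most $\frac12+\frac{q}{2|A|}$. After averaging over the algorithm's random choices, we obtain
$$q\ge|A|/3=\Omega(b^{d-1}).\qquad∎$$

### B.5 Proof of Corollary 3

If $2t>k$, apply Corollary 1. If $2t\le k$, the bound of Theorem 2 tends to infinity with $b$.

For the last statement, put $n=\lceil1/\varepsilon\rceil-1$, so that $1/n>\varepsilon$. Let $W$ be the set of nonnegative vectors with entries in $\frac1n\mathbb Z$ and sum $1$. Let $Y_0$ consist of the vectors of $[0,1]^m$ that lie above an element of $W$. For $\mathbf w\in W$ other than a unit vector, define $Y_{\mathbf w}\subseteq Y_0$ in the same way from $W\setminus\{\mathbf w\}$. All these sets have ideal $\mathbf 0$ and nadir $\mathbf 1$.

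An $\varepsilon$-cover of $Y_0$ contains some $\mathbf p\le\mathbf w+\varepsilon\mathbf 1$. The only element of $W$ below $\mathbf p$ is $\mathbf w$, so $\mathbf p\notin Y_{\mathbf w}$. Hence no output is correct for both $Y_0$ and $Y_{\mathbf w}$.

Each answer on $Y_0$ remains feasible, and so remains the answer, on $Y_{\mathbf w}$ for all but at most one $\mathbf w$. For a uniform $\mathbf w$, the two runs differ with probability at most $q/(|W|-m)$. Both succeed with probability at least $2/3$, so
$$q\ge(|W|-m)/3=\Omega(\varepsilon^{-(m-1)}).\qquad∎$$

### B.6 Proof of Theorem 3

Keep one slot for every subproblem of every round, identifying the bounds by their grid indices $h$. Fill all slots with the first vector of the stream.

When a vector arrives, process $r=1,\dots,t$ in order. Compute the grids of round $r$ from the current contents of the slots of earlier rounds. In each slot of round $r$, keep whichever of the stored and new vectors comes first in that slot's current order.

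Suppose that the slots of rounds before $r$ permanently hold their exact answers after epoch $r-1$. The orders of round $r$ are then fixed and agree with those of Algorithm 1. Their exact answers are Pareto-optimal, so they appear during epoch $r$. Once stored, they are never replaced. Induction on $r$ completes the proof. ∎

### B.7 Proof of Theorem 4

**Upper bound.** Put $H=\lceil3\mu/\varepsilon\rceil$ and $\delta=1/H$. Discard vectors outside $[0,2^b]^m$, none of which is Pareto-optimal. Round every remaining entry up to $\Gamma$. Denote the rounding by $\rho$, the rounded set by $Y'$, and its range vector by $\mathbf R'$.

The ideal of $Y'$ is $\mathbf 0$. Since $\rho$ is monotone, every Pareto-optimal vector of $Y'$ equals $\rho(\mathbf y)$ for some $\mathbf y\in PF$. For such $\mathbf y$, we have $\rho(\mathbf y)\le\mathbf y+\delta\mathbf R$. Thus $\mathbf R'\le(1+\delta)\mathbf R$.

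Let $\mathbf c$ be the $i$-th critical point. A Pareto-optimal $\rho(\mathbf y)\le\rho(\mathbf c)$ has $\mathbf y\le\mathbf c+\delta\mathbf R$. By (1), $R_i'\ge(1-\mu\delta)R_i\ge1/2$. Hence $2Y'$ is $(b+2)$-bounded.

Run Algorithm 1 on $2Y'$ with $k=m-1$, and halve the output. It contains a vector $\rho(\mathbf y)$ with
$$y_j\le\rho(\mathbf c)_j+\delta R'_j\le c_j+3\delta R_j\qquad(j\ne i).$$
By (1), $(1-3\mu\delta)R_i\le z_i^{up}\le(1+\delta)R_i$, as required.

One pass implements one round by storing the best vector so far for each subproblem. There are $O(b^{d-1})$ subproblems, and a rounded vector takes $O(\log b)$ bits.

**Lower bound.** Assume that $d\ge2$. We use tree pointer jumping on a complete $n$-ary tree with $t+1$ layers. One player holds a bit at each leaf. Each other player holds a pointer to a child at every node of one layer. In each round, the players broadcast in order from the leaves to the root. They must output the bit reached by following the pointers from the root. A $t$-round randomized protocol with error at most $1/3$ needs $\Omega(n/(t+1)^2)$ bits in some round ([15], as stated in [16, Theorem 3.2]).

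Let $A\subseteq\{0,\dots,b-1\}^d$ have equal coordinate sums and $|A|\ge b^{d-1}/d$. Put $\mathbf v(\mathbf a)=(2^{a_j})_j$. Label the children of every node by $A$. Encode the input as follows.

- A node $(\mathbf a^1,\dots,\mathbf a^{r-1})$ with pointer $\mathbf a$ contributes the $d$ vectors
$$\big(\mathbf v(\mathbf a^1),\dots,\mathbf v(\mathbf a^{r-1}),\ 2v_j(\mathbf a)\mathbf e_j,\ \mathbf 0,\dots,\mathbf 0;\ 0\big),\qquad j\in[d].$$
- A leaf $(\mathbf a^1,\dots,\mathbf a^t)$ contributes $(\mathbf v(\mathbf a^1),\dots,\mathbf v(\mathbf a^t);\ h)$, where $h\in\{1,4\}$ encodes its bit.

Pad the vectors to dimension $m$ with copies of the first coordinate.

Let $\mathbf a^1,\dots,\mathbf a^t$ now denote the pointer path. Suppose that a node's address first leaves the path at position $r$, with label $\mathbf a'$. Choose $j$ with $a'_j>a_j^r$. The $j$-th vector of the path node $(\mathbf a^1,\dots,\mathbf a^{r-1})$ dominates every vector of that node. So only vectors on the path can be Pareto-optimal.

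Divide coordinate $(r,j)$ by $2v_j(\mathbf a^r)$, and the leaf coordinate by the value $h$ at the end of the path. The path vectors then have entries in $\{0,\frac12,1\}$. In block $r$, the vectors of the $r$-th path node are the distinct unit vectors, and all deeper vectors equal $\frac12\mathbf 1$. The path vectors are therefore mutually nondominated, and they form the front.

It follows that the instance is $b$-bounded and that one nadir value equals $h$. If one front vector improves on another in some objective, it loses at least $1/2$ in another normalized objective. Hence (1) holds with $\mu=2$.

A correct NADIR output determines $h$. The players can simulate a $t$-pass algorithm with $s$ bits of memory using $(t+1)s$ bits per round. Therefore $s=\Omega(|A|/(t+1)^3)=\Omega(b^{d-1})$. ∎

### B.8 Proof of Theorem 5

**Part 1.** Let $P\subseteq PF$ be the cover from Corollary 1(1). Put $\mathbf L=\mathbf z^{up}-\mathbf z^{lo}\le\mathbf R$ and $J=\lceil\log_2(1/\varepsilon)\rceil$.

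For $\mathbf h\in\{0,\dots,J\}^m$, put $\mathbf s=(2^{h_j}L_j)_j$. Choose a set $Q_{\mathbf h}\subseteq P$ of at most $N$ points that covers $P$ with the least error when $\mathbf s$ replaces $\mathbf R$. Adding a constant to all entries of $\mathbf h$ does not change the minimizers. We may therefore use at most $m(J+1)^{m-1}$ distinct sets. Output their union.

To bound the error, let $h_j$ be the largest value in $\{0,\dots,J\}$ with $s_j\le R_j$. For each $j$, either $R_j\le2s_j$ or $L_j\le\varepsilon s_j$.

Replace each point of an optimal $N$-point cover by a point of $P$ that covers it. The resulting set covers $P$ within $(e_N+\varepsilon)\mathbf R$. Two points of $P$ differ by at most $L_j$ in coordinate $j$, so this set also covers $P$ within $2(e_N+\varepsilon)\mathbf s$. By optimality, so does $Q_{\mathbf h}$. Since $\mathbf s\le\mathbf R$, the set $Q_{\mathbf h}$ is a $(2e_N+3\varepsilon)$-cover of $Y$.

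**Part 2.** Put $\beta=2C+2$ and $J=\lfloor\log_\beta(1/\varepsilon)\rfloor$. Let $A\subseteq[J]^m$ have equal coordinate sums and $|A|\ge J^{m-1}/m$. Define
$$\mathbf v(\mathbf a)=(\beta^{-a_j})_j\in[\varepsilon,1/\beta]^m.$$

Take $n>3q$. For $i\in[m]$ and $h\in[n]$, let $\mathbf g^{i,h}$ have entry $\varepsilon h/(2n)$ in coordinate $i+1$, entry $1-h/(2n)$ in coordinate $i+2$, and entry $1$ elsewhere. Indices are taken modulo $m$. Since $m\ge3$, its $i$-th entry is $1$.

Call the vectors $\mathbf v(\mathbf a)$ and $\mathbf g^{i,h}$ *generators*. Let $Y_0$ consist of the vectors of $[0,2/\varepsilon]^m$ that lie above a generator.

Choose $\mathbf a\in A$ and $h_1,\dots,h_m\in[n]$ independently and uniformly. Obtain $Y\subseteq Y_0$ by raising the $i$-th entry of each generator $\mathbf g^{i,h_i}$ to
$$\varepsilon/(2n)+v_i(\mathbf a)/\varepsilon>1.$$
The raised generator is Pareto-optimal. Indeed, only the generators $\mathbf g^{i,h}$ have entry at most $\varepsilon/2$ in coordinate $i+1$, and they conflict in coordinates $i+1$ and $i+2$. Every ideal value is $\varepsilon/(2n)$. Thus $\mathbf R=\mathbf v(\mathbf a)/\varepsilon$, and the single point $\mathbf v(\mathbf a)$ shows that $e_1\le\varepsilon$.

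A correct output contains some $\mathbf p\in Y$ with
$$\mathbf p\le(1+2C)\mathbf v(\mathbf a)<\beta\mathbf v(\mathbf a)\le\mathbf 1.$$
The only generator that can lie below $\mathbf p$ is $\mathbf v(\mathbf a)$. So the output must meet the box $\{\mathbf p:\mathbf v(\mathbf a)\le\mathbf p<\beta\mathbf v(\mathbf a)\}$. These boxes are disjoint for different $\mathbf a$.

Fix the algorithm's random choices and run it on $Y_0$. For each answer, choose a generator below it. The answer is unchanged on $Y$ unless that generator was raised, which has probability at most $1/n$. The two runs therefore agree except with probability at most $q/n<1/3$.

The output on $Y_0$ is independent of $\mathbf a$. An algorithm that outputs at most $s$ points thus succeeds with probability at most $1/3+s/|A|$. Hence $s\ge|A|/3=\Omega(\log^{m-1}(1/\varepsilon))$. ∎

The same construction proves the claim in Section 1 that no finite budget estimates the nadir of every MOP with $m\ge3$. Use the box $[0,K]^m$ for an arbitrarily large $K$, and raise the chosen entries either to $2$ or to $K$. Except with probability $q/n$, both runs agree with the run on $Y_0$, although their nadir values are $2$ and $K$.
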